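# Reduced-Rank Hidden Markov Models Are Small Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many hidden states a low-rank transition matrix is worth. A Reduced-Rank Hidden Markov Model (RR-HMM) has $n$ observation symbols, transitions of rank $k$, and any number of states. We show that each such model, even on an infinite state space, generates exactly the same process as an HMM with at most $nk^2$ states. This answers negatively the question of Siddiqi, Boots and Gordon whether every Predictive State Representation (PSR) is an RR-HMM. The bound is optimal up to subpolynomial factors for large alphabets. Our main result is that a nearly linear number of states suffices once a small loss is tolerated. For fixed $\epsilon>0$ and $n\le k$, there is an HMM with $k\cdot 2^{O(\sqrt{\log n\log k})}$ states whose log-loss exceeds that of the RR-HMM by at most $\epsilon$ per symbol, plus a constant, on *every* sequence. We prove a matching lower bound whenever $\log n\ge(\log k)^{0.34}$. Over a fixed alphabet, $O(k\log^2k)$ states suffice. The tolerance and the low-rank transitions are both necessary: over two symbols, exact realization can require $k^{1.1-o(1)}$ states, and approximating a $k$-dimensional PSR can require $k^{1.2}$.

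## 1 Introduction

Hidden Markov Models (HMMs) explain a sequence of observations through a latent Markov chain. Their capacity and their cost are both governed by the number of states. Predictive State Representations (PSRs) [2] and Observable Operator Models [3] replace the distribution over states by a real vector that evolves linearly. They describe strictly more processes, but give up the latent chain.

The Reduced-Rank HMM of Siddiqi, Boots and Gordon [1] (henceforth SBG) lies between the two. It keeps a latent chain with arbitrarily many states and restricts the transition matrix to rank $k$. Inference and spectral learning [4] then take place in $\mathbb R^k$. The attraction of the model is the prospect of getting a very large HMM for the price of a small one. SBG asked whether every PSR is an RR-HMM, possibly with infinitely many states. They also raised the problem of finding the least number of states that realizes a given RR-HMM.

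There is good reason to expect large savings. The nonnegative rank of a stochastic matrix is not bounded by any function of its rank, so the transition matrix itself cannot in general be factored through few states.

We show that the *observed process* can be. An exact realization never needs more than $nk^2$ states. If we allow a loss of $\epsilon$ bits per symbol, the number drops to $k^{1+o(1)}$ whenever $n=k^{o(1)}$. The guarantee holds sequence by sequence, so it makes no assumption about the source of the data. Conversely, polynomial savings do occur when $n=k^{\Omega(1)}$.

The approximation rests on one observation. A rank-$k$ transition is an average of transitions that use only $k$ states each. An RR-HMM is therefore a $k$-state HMM whose parameters are redrawn at every step, and its extra power comes entirely from these draws. A short output cannot carry much information about many independent draws. So some of the draws matter little, and they can be restricted to a short list.

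We also construct RR-HMMs showing that our bounds are nearly optimal, and PSRs showing that they fail outside the class of RR-HMMs. The main text gives the statements and ideas, and the Appendices give complete proofs.

## 2 Reduced-Rank Hidden Markov Models

Logarithms are in base 2, and $n,k\ge2$. An HMM has states $h_t$, observations $x_t\in\{1,\dots,n\}$, an initial distribution $\pi$, transitions $T_{ij}=\Pr[h_{t+1}=i\mid h_t=j]$ and emissions $O_{xj}=\Pr[x_t=x\mid h_t=j]$. As in [1], observations are emitted by states, and the parameters do not depend on time.

**Definition 1.** An *RR-HMM of rank at most $k$* is an HMM on an arbitrary measurable state space such that $\pi$ and all the transition laws $T(\cdot\mid h)$ lie in one $k$-dimensional space of signed measures.

With finitely many states, this says that $T=RS$ and $\pi=R\pi_l$, where $R$ has $k$ columns. Putting $W_x=S\,\mathrm{diag}(O_{x,\cdot})R$ and $u^\top=\mathbf 1^\top R$, we have

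$$\Pr[x_{1:t}]=u^\top W_{x_t}\cdots W_{x_1}\pi_l. \tag{2.1}$$

A *PSR of dimension $k$* is any process whose probabilities have the form (2.1) for real $k\times k$ matrices. Equivalently, its conditional laws of the future given finite histories span a space of dimension at most $k$.

**Definition 2.** A process $Q$ is an *$\epsilon$-cover* of a process $P$ if there is a constant $c$ such that

$$Q(x_{1:t})\ \ge\ 2^{-\epsilon t-c}\,P(x_{1:t})\qquad\text{for all } t \text{ and all } x_{1:t}.$$

In particular, the *divergence rate* $D(P\|Q)=\limsup_t\frac1t\mathrm{KL}(P_t\|Q_t)$ is then at most $\epsilon$. Here $P_t$ is the law of the first $t$ symbols.

Let $m_\epsilon(n,k)$ be the least $m$ such that every RR-HMM of rank at most $k$ over $n$ symbols has an $\epsilon$-cover by an HMM with at most $m$ states. Define $m_{\rm exact}(n,k)$ in the same way, requiring $Q=P$.

### 2.1 Expressivity of RR-HMMs: An Example

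SBG illustrate their model with a rank-3 family. Its $m$ states sit at the angles $\phi_i=2\pi i/m$, with

$$T_{ij}=\frac{2+\cos(\phi_i-\phi_j)}{2m}.$$

The emission probabilities are trigonometric polynomials of degree 2 in $\phi_i$. As the belief ranges over the simplex, the predictions trace out a polygon with $m$ sides.

Take $\pi$ uniform. Let $R$ have rows $(1,\cos\phi_i,\sin\phi_i)/m$, and let $S$ have columns $(1,\frac12\cos\phi_j,\frac12\sin\phi_j)^\top$. Each entry of $W_x$ is then the average, over $m$ equally spaced angles, of a trigonometric polynomial of degree at most 4. Such an average is the same for all $m\ge5$. The polygon keeps gaining sides, but the process stops changing at five states. The process sees the hidden states only through finitely many averages, and we now exploit this in general.

## 3 Compressing Reduced-Rank HMMs

### 3.1 The Algorithm

The basic procedure takes the parameters of an RR-HMM and a block length $J$.

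**Compress-RR-HMM$(J)$**

1. For each symbol $x$, use Carathéodory's theorem to keep at most $k^2$ reweighted states that reproduce $W_x$.
2. Write the resulting transition matrix as an average $T=\mathbb E\,T_\omega$ of stochastic matrices with at most $k$ nonzero rows each.
3. Draw a list $\omega^1,\dots,\omega^M$ and put $\widehat T=\frac1M\sum_l T_{\omega^l}$. This matrix leads into at most $Mk$ states.
4. In each block of $J$ steps, replace $T$ by $\widehat T$ at one random position. With probability $1/(J+1)$, emit a uniformly random block instead.
5. Take as the new state the next state to be entered through $\widehat T$, its position in its block, and the symbols still to be emitted up to that point.

Step 1 is exact. In Step 3, a list of length about $k^{O(1/J)}n^{O(1)}$ suffices. The buffer in Step 5 costs a factor $n^{O(J)}$. These costs balance at $J\approx\sqrt{\log k/\log n}$. For small alphabets we use a variant that merges all entries of a list into a single set of $k$ states (Section 7.4).

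### 3.2 Theoretical Guarantees

**Theorem 3 (Exact realization).** *Every RR-HMM of rank at most $k$ over $n$ symbols generates the same process as an HMM with at most $nk^2$ states, deterministic emissions, and rank at most $k$.*

**Corollary 4.** *A PSR is an RR-HMM of finite rank, on any state space, if and only if it is a finite-state HMM.*

Some PSRs are not finite-state HMMs [5, 6]. Jaeger's three-dimensional probability clock is one of them [3]. So the answer to the containment question of SBG is no, even if the rank may exceed the dimension of the PSR.

**Theorem 5 (Nearly linear compression).** *There is an absolute constant $C$ such that for all $n,k\ge2$ and $0<\epsilon\le1$,*

$$\text{(a)}\quad m_\epsilon(n,k)\ \le\ k\cdot 2^{\,C\left(\sqrt{\log n\,\log k}\ +\ \epsilon^{-1}\log(2/\epsilon)\,\log n\right)},$$

$$\text{(b)}\quad m_\epsilon(n,k)\ \le\ k\log^2(2k)\cdot 2^{\,C\log^2 n/\epsilon}.$$

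No assumption is made about mixing, observability or singular values. For fixed $\epsilon$, part (a) gives $k^{1+o(1)}$ states whenever $n=k^{o(1)}$. Part (b) gives $O(k\log^2k)$ states over any fixed alphabet. The proofs are in Appendix I.

## 4 Lower Bounds

We give three kinds of examples. The first tests Theorem 3 and the second tests Theorem 5. The third compares RR-HMMs with general PSRs. Their details are in Appendices II and III.

### 4.1 Exact Realization

**Theorem 6.** *Fix $\gamma>0$.*

*(a) For all large $n$ and all $k$ with $n^\gamma\le k\le n$, we have $m_{\rm exact}(n,k)\ge n^{1-\gamma}k^2$.*

*(b) For all large $k$, we have $m_{\rm exact}(2,k)\ge k^{11/10-\gamma}$.*

Part (a) shows that Theorem 3 is essentially sharp for large alphabets. For instance, $m_{\rm exact}(k,k)=k^{3-o(1)}$.

Part (b) shows that Theorem 5 has no exact counterpart. Its example is a particle that changes direction through a low-rank kernel. The rare trajectories that never turn force the large number of states.

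### 4.2 Approximate Realization

**Theorem 7.** *There is a constant $c>0$ with the following property. For all large $k$ and all $2\le n\le k$, there is an RR-HMM $P$ of rank at most $k$ over $n$ symbols such that every HMM $Q$ with at most $k\cdot2^{c\sqrt{\log n\log k}}$ states satisfies*

$$D(P\|Q)\ \ge\ \frac{c\,(\log n)^{3/2}}{\sqrt{\log k}\,\log\log k}. \tag{4.1}$$

The example periodically fills and empties a register. While the register is nearly full, each step blurs a different part of it. Blurring lowers the rank of that step, but does not lower the memory needed to reproduce the process.

The right side of (4.1) tends to infinity when $\log n\ge(\log k)^{0.34}$. Together with Theorem 5(a), this gives, for every fixed $\epsilon\in(0,1]$,

$$m_\epsilon(n,k)=k\cdot2^{\Theta(\sqrt{\log n\,\log k})}\qquad\text{whenever }(\log k)^{0.34}\le\log n\le\log k.$$

For $n=2$, take $\epsilon$ to be half the right side of (4.1). Then $m_\epsilon(2,k)\ge k\cdot2^{\Omega(1/(\epsilon\log(1/\epsilon)))}$. So the exponent $1/\epsilon$ in Theorem 5(b) is optimal up to a logarithmic factor.

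### 4.3 General PSRs

Corollary 4 separates PSRs from RR-HMMs under exact equality. Theorem 5 lets us separate them under a constant loss as well.

**Corollary 8.** *There is an $\epsilon_0>0$ such that, for infinitely many $k$, some binary PSR $P$ of dimension at most $k$ has the following property. Every RR-HMM $P'$ with $D(P\|P')\le\epsilon_0$ has rank at least $k^{1.2}$.*

## 5 Related Work

### 5.1 Predictive State Representations and Realization

Fox and Rubin [5] and Dharmadhikari and Nadkarni [6] found processes of finite linear dimension that are not finite HMMs. Their examples are functions of countable Markov chains. By Corollary 4, no chain that generates them can have finite rank. Fanizza, Lumbreras and Winter [7] show that even finite quantum memories do not capture all PSRs. Liu [8] shows that deciding the minimal order of a positive linear realization is $\exists\mathbb R$-complete.

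The results closest to ours are the example of SBG discussed above and one of Chiu, Deng and Rush [9], who give a three-state HMM of rank 2 that no two-state HMM reproduces. We know of no earlier general bounds on the gap between rank and number of states.

Approximation by HMMs in divergence rate was studied by Finesso, Grassi and Spreij [10]. Sharan, Kakade, Liang and Valiant [11] show that a window of about $(\log m)/\epsilon$ symbols predicts an $m$-state HMM within average divergence $\epsilon$. Combined with Theorem 3, such windows give $(nk)^{O(\log n/\epsilon)}$ states. In Theorem 5 the exponent of $k$ is $1+o(1)$ for $n=k^{o(1)}$, and the guarantee holds on every sequence.

### 5.2 Nonnegative Rank and Channel Simulation

Rank and nonnegative rank can be far apart for a single matrix [12, 13]. Our results show that the gap largely closes along a chain of low-rank matrices observed through a small alphabet.

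We use several known ideas.

- Johnson, Laffey and Loewy [14] used Carathéodory's theorem to shrink a nonnegative matrix to a size quadratic in its rank while keeping its nonzero spectrum. Theorem 3 carries that argument over to processes, using Richter's theorem [15].
- Lemma 9 is the standard fact that extreme measurements have few outcomes. See Davies [16] and Frenkel [17].
- Lemma 11 is a weak form of the rejection sampling bound of Harsha, Jain, McAllester and Radhakrishnan [18].
- Random lists, and the entropy argument of Appendix III, go back to Wyner's work on common information [19].
- Appendix II uses the polynomial method of Frankl and Wilson [20], and convexity in the manner of Behrend [21].

## 6 Discussion

The benefit of low-rank transitions depends on the size of the alphabet. Over small alphabets, and at any fixed tolerance in log-loss, rank and number of states are nearly the same resource. Over alphabets of size polynomial in the rank, they differ polynomially. These statements concern representation. They take nothing away from the computational advantages of spectral learning.

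Several questions remain open. The exponent of $m_{\rm exact}(2,k)$ lies between $1.1$ and $2$. We do not know whether the factor $\log^2(2k)$ in Theorem 5(b) can be removed, or whether $k^{1+o(1)}$ states suffice when $\epsilon$ is inverse polynomial in $k$. Finally, our constructions start from $T$ and $O$. They do not give an efficient way to recover an HMM from an observable representation.

## 7 Appendix I: Proofs of the Upper Bounds

### 7.1 Proof of Theorem 3

We use Richter's theorem [15] in the following form. If $f$ is an integrable $\mathbb R^d$-valued function on a finite measure space, then $\int f\,d\mu$ is a nonnegative combination of at most $d$ values of $f$. The points may be taken from any given set of full measure. On a finite space this is Carathéodory's theorem for cones.

We may assume that $\pi$ and the laws $T(\cdot\mid h)$ span a space of dimension exactly $k$. Choose a basis $\mu_1,\dots,\mu_k$ from among them. Let $\mu=\sum_i\mu_i$ and $r=(d\mu_i/d\mu)_{i\le k}$. Then $\pi$ has density $r^\top\pi_l$ and $T(\cdot\mid h)$ has density $r^\top s(h)$, for a vector $\pi_l$ and a measurable function $s$. The function $s$ is bounded, because all norms on $\mathbb R^k$ are equivalent.

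Take a countable dense subset of $\{\pi_l\}\cup\{s(h)\}_h$. Each of its members $v$ satisfies $r^\top v\ge0$ almost everywhere. By continuity, there is a set $\Omega$ of full measure such that

$$r(h')^\top\pi_l\ge0\quad\text{and}\quad r(h')^\top s(h)\ge0\qquad\text{for all }h'\in\Omega\text{ and all }h.$$

Put $u=\int r\,d\mu$, so that $u^\top s(h)=u^\top\pi_l=1$. By Fubini's theorem, (2.1) holds with $W_x=\int O(x\mid h)\,s(h)r(h)^\top d\mu(h)$. Richter's theorem gives

$$W_x=\sum_{j=1}^{k^2}w_{xj}\,s(h_{xj})\,r(h_{xj})^\top,\qquad w_{xj}\ge0,\quad h_{xj}\in\Omega.$$

Create a state $(x,j)$ for each term, and let it always emit $x$. Let $R'$ have rows $w_{xj}r(h_{xj})^\top$ and let $S'$ have columns $s(h_{xj})$. Then $T'=R'S'$ and $\pi'=R'\pi_l$ are nonnegative. They are stochastic because

$$\mathbf 1^\top R'=\sum_xu^\top W_x=u^\top.$$

The new model has the same $u$, $W_x$ and $\pi_l$, so it generates the same process. ∎

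Corollary 4 follows, since a finite HMM has finite rank.

### 7.2 Supporting Lemmas

From now on we apply Theorem 3 first. We also add a start state $h_0$ whose outgoing column is $\pi$. Thus $T$ is a column-stochastic matrix of rank at most $k$ on $m\le nk^2+1$ states.

**Lemma 9.** *There is a distribution $p$ on a finite set, and column-stochastic matrices $T_\omega$ with at most $k$ nonzero rows each, such that $T=\mathbb E_{\omega\sim p}T_\omega$.*

*Proof.* Consider the vectors $\omega\ge0$ that vanish on the zero rows of $T$ and satisfy $\omega^\top T=\mathbf 1^\top$. They form a bounded polytope. At a vertex, the rows of $T$ in the support of $\omega$ are linearly independent, so there are at most $k$ of them. The indicator vector of the nonzero rows lies in the polytope. Write it as a convex combination of vertices, and put $T_\omega=\mathrm{diag}(\omega)T$. ∎

We use two elementary facts about distributions $q\ll p$. First, since $z\log(1/z)\le1$,

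$$\mathbb E_q\max(0,\log(q/p))\le\mathrm{KL}(q\|p)+1. \tag{7.1}$$

Second, divergence from a product measure is superadditive over disjoint sets of coordinates. This gives the next lemma.

**Lemma 10.** *Let $\omega_1,\dots,\omega_B$ be independent with law $p$. Let $F(\omega_1,\dots,\omega_B)\in[0,1]$ have mean $\bar F>0$, and let $q=F\,p^{\otimes B}/\bar F$. For any partition $C_1,\dots,C_J$ of the coordinates, some marginal $q_{C_a}$ satisfies*

$$\mathrm{KL}(q_{C_a}\|p^{\otimes C_a})\le\frac{\log(1/\bar F)}{J}.$$

*Proof.* The $J$ divergences sum to at most $\mathrm{KL}(q\|p^{\otimes B})=\mathbb E_q\log(F/\bar F)\le\log(1/\bar F)$. ∎

**Lemma 11** [after 18]. *Let $\omega^1,\omega^2,\dots$ be independent with law $p$, and let $q\ll p$. There is a random index $j$ such that $\omega^j$ has law $q$ and $\mathbb E\log j\le2\,\mathrm{KL}(q\|p)+5$.*

*Proof.* Define the level of $\omega$ as $\max(0,\lceil\log(q(\omega)/p(\omega))\rceil)$. Let $q_\ell$ be the $q$-mass of level $\ell$. Draw $\ell$ with probability $q_\ell$. Then scan the list, accepting an entry $\omega$ of level $\ell$ with probability $q(\omega)/(2^\ell p(\omega))$ and rejecting all other entries.

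The first accepted entry has law $q$, and $\mathbb E[j\mid\ell]=2^\ell/q_\ell$. Hence $\mathbb E\log j\le\mathbb E\ell+H(\ell)$. Comparison with the distribution $2^{-\ell-1}$ gives $H(\ell)\le\mathbb E\ell+1$. By (7.1), $\mathbb E\ell\le\mathrm{KL}(q\|p)+2$. ∎

**Lemma 12.** *Suppose a Markov chain moves on a finite set $\Sigma$ of checkpoints and outputs a word of length at most $\ell$ with each move. Suppose the joint law of the word and the next checkpoint depends only on the current checkpoint, and the total output is almost surely infinite. Then the output is an HMM with at most $2n^\ell|\Sigma|$ states.*

*Proof.* A state is a nonempty word of length at most $\ell$ together with the checkpoint that follows it. The state emits the first symbol of its word and deletes it. When the word is exhausted, run the chain from the stored checkpoint until it next outputs a nonempty word. ∎

### 7.3 Proof of Theorem 5(a)

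For a word $w$ of length $J$, let

$$K(w,h'\mid h)=\Pr[x_{1:J}=w,\ h_J=h'\mid h_0=h].$$

Put

$$\kappa=\frac{\log(n^Jm)}{J},\qquad \Lambda=2^{2\kappa+2}=4n^2m^{2/J},\qquad M=\lfloor16\Lambda\ln(n^Jm^2)\rfloor+1.$$

Draw $\omega^1,\dots,\omega^M$ independently from $p$, and let $\widehat T=\frac1M\sum_lT_{\omega^l}$. For $1\le i\le J$, let $K_i$ be the kernel $K$ with $\widehat T$ in place of $T$ at step $i$. Let $K_0\equiv1/(n^Jm)$ be the uniform kernel, and put

$$\widetilde K=\frac1{J+1}\sum_{i=0}^JK_i.$$

**Domination.** We claim that for some list,

$$\widetilde K(w,h'\mid h)\ge\frac{K(w,h'\mid h)}{4(J+1)}\qquad\text{for all }h,w,h'. \tag{7.2}$$

Fix a triple $(h,w,h')$. If $K\le1/(n^Jm)$ at this triple, then the term $K_0$ suffices.

Otherwise, let $F(\omega_1,\dots,\omega_J)$ be the probability of $(w,h')$ from $h$ when step $i$ uses $T_{\omega_i}$. Its mean is $K$. By Lemma 10, there is a position $i$ with $\mathrm{KL}(q_i\|p)\le\kappa$. Let

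$$L(\omega)=\frac{q_i(\omega)}{p(\omega)}=\frac{\mathbb E[F\mid\omega_i=\omega]}{K}.$$

By linearity, $K_i/K=\frac1M\sum_lL(\omega^l)$.

By (7.1) and Markov's inequality, $q_i(L>\Lambda)\le(\kappa+1)/\log\Lambda=1/2$. So under $p$, the variable $L\cdot\mathbf 1[L\le\Lambda]$ lies in $[0,\Lambda]$ and has mean at least $1/2$. The multiplicative Chernoff bound gives

$$\Pr[K_i<K/4]\le e^{-M/(16\Lambda)}<\frac1{n^Jm^2}.$$

A union bound over the $n^Jm^2$ triples proves (7.2).

**The cover.** Let $Q$ be the process obtained by iterating $\widetilde K$ from the start state. Sum (7.2) over the states at block boundaries and over completions of the last block. This gives

$$Q(x_{1:t})\ge(4(J+1))^{-\lceil t/J\rceil}P(x_{1:t}).$$

So $Q$ is an $\epsilon$-cover as soon as $\log(4(J+1))\le\epsilon J$.

**Counting states.** In a block that uses $K_i$ with $i\ge1$, place the checkpoint $(i,h_i)$ just after $x_i$ is emitted. The state $h_i$ indexes one of the at most $Mk$ nonzero rows of $\widehat T$. In a block that uses $K_0$, place a special checkpoint after the word is emitted and before $h_J$ is drawn. Add one checkpoint for the start.

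Successive checkpoints are at most $2J$ symbols apart. By Lemma 12, $Q$ is an HMM with at most

$$2n^{2J}(JMk+2)=k\cdot2^{O(J\log n+(\log k)/J+\log\log(2k))}$$

states. Take $J=\lceil\sqrt{\log k/\log n}\,\rceil+\lceil C_1\epsilon^{-1}\log(2/\epsilon)\rceil$ for a large constant $C_1$. Since $\log\log(2k)=O(\sqrt{\log k})$, this proves (a). ∎

### 7.4 Proof of Theorem 5(b)

Let $J=\lceil C_2\log n/\epsilon\rceil$ for a large constant $C_2$. Let $G=J+\lceil\log m\rceil$ and $B=JG$. Let $P_*$ be the law of $x_{1:B}$ when $h_0$ is uniform on the $m$ states. After any history, the conditional law under $P$ of the next $B$ symbols is at most $mP_*$. It therefore suffices to dominate $P_*$ and to repeat the construction independently in each block.

**Merging a list.** Factor $T_\omega=R_\omega S_\omega$, where $R_\omega$ is $m\times k$, $S_\omega$ is $k\times m$, and both are column-stochastic. To do so, let $S_\omega$ consist of the nonzero rows of $T_\omega$, padded with zero rows. Let $R_\omega$ return these rows to their places.

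A *system* consists of an infinite list $\omega_c^1,\omega_c^2,\dots$ for each position $c\le B$, with all entries drawn independently from $p$. With the weights $\alpha_j=1/(j(j+1))$, which sum to 1, define

$$\widetilde T_c=\Big(\sum_j\alpha_jR_{\omega_c^j}\Big)\Big(\sum_j\alpha_jS_{\omega_c^j}\Big).$$

This stochastic matrix factors through $k$ intermediate states. Entrywise,

$$\widetilde T_c\ \ge\ \alpha_j^2\,T_{\omega_c^j}\ \ge\ \frac{T_{\omega_c^j}}{4j^4}\qquad\text{for every }j. \tag{7.3}$$

For $1\le a\le J$, let $C_a=\{a,a+J,\dots,a+(G-1)J\}$. Let $Q_a$ be the law obtained from $P_*$ by using $\widetilde T_c$ at each step $c\in C_a$.

**One word.** Fix a word $x$ of length $B$ with $P_*(x)\ge n^{-B}$. We claim that, with probability at least $1/2$ over the system,

$$\max_aQ_a(x)\ge n^{-116G}P_*(x). \tag{7.4}$$

Apply Lemma 10 to $F(\omega)=P_*(x\mid\omega)$, the probability of $x$ when step $c$ uses $T_{\omega_c}$. It gives an $a$ with $\mathrm{KL}(q_{C_a}\|p^{\otimes C_a})\le G\log n$.

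Go through the positions $c\in C_a$ in order. At each one, apply Lemma 11 to the list at $c$ and to the conditional law under $q_{C_a}$ of $\omega_c$ given the earlier choices. This selects indices $j_c$ such that $\omega^*=(\omega_c^{j_c})_{c\in C_a}$ has law $q_{C_a}$. By the chain rule,

$$\mathbb E\sum_c\log j_c\le2G\log n+5G\le7G\log n.$$

The density of $q_{C_a}$ with respect to $p^{\otimes C_a}$ is $P_*(x\mid\omega_{C_a})/P_*(x)$. Hence $\mathbb E[P_*(x)/P_*(x\mid\omega^*)]\le1$. By two applications of Markov's inequality, with probability at least $1/2$ we have both

$$\sum_c\log j_c\le28G\log n\qquad\text{and}\qquad P_*(x\mid\omega^*)\ge P_*(x)/4.$$

On this event, (7.3) gives $Q_a(x)\ge4^{-G}n^{-112G}P_*(x)/4$, which implies (7.4).

**All words.** Draw $N=\lfloor B\log n\rfloor+1$ independent systems. A given word fails (7.4) in all of them with probability less than $n^{-B}$. So we can fix the systems so that every word with $P_*(x)\ge n^{-B}$ satisfies (7.4) in at least one.

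Let $Q_*$ be the equal mixture of the $NJ$ resulting laws and the uniform law. The uniform law dominates $P_*$ on all the remaining words. Therefore

$$Q_*\ge\frac{n^{-116G}}{NJ+1}\,P_*.$$

Let $Q$ emit independent blocks with law $Q_*$. Its loss against $P$ on each block is at most

$$116G\log n+\log(NJ+1)+\log m=O(G\log n)$$

bits. This is $O(\log n/J)$ per symbol, which is at most $\epsilon$ when $C_2$ is large.

**Counting states.** A checkpoint records the system, the position $c$, and one of the $k$ intermediate states of $\widetilde T_c$. The uniform component needs $B$ further checkpoints, and the start of a block needs one. Successive checkpoints are at most $J$ symbols apart. By Lemma 12, the number of states is at most

$$2n^J(NBk+B+1)=O(n^JJ^2G^2\log n)\cdot k.$$

Since $G=O(J+\log k)$, this is $k\log^2(2k)\cdot2^{O(\log^2n/\epsilon)}$. ∎

## 8 Appendix II: Lower Bounds for Exact Realization

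All our examples are *layered*. The states are divided into layers that are visited in order, and after the last layer the model restarts from $\pi$. The rank of such a model is at most the sum of the ranks of its layer-to-layer matrices. The restart has rank 1.

**Lemma 13** [after 20]. *Fix $\beta>0$. For all large $N$ there is an abelian group $\Gamma$ with $N/2\le|\Gamma|\le N$, and an even function $g:\Gamma\to[0,\infty)$ with $g(0)>0$, such that for $\rho=N^\beta$:*

1. *The matrix $(g(y-z))_{y,z\in\Gamma}$ has rank at most $\rho$.*
2. *Every clique has at most $\rho$ elements. Here a clique is a set in which $g(y-z)>0$ for all members $y,z$.*

*Proof.* Fix a prime $p>2/\beta$. Let $d=p^2$, $q=\lfloor N^{1/d}\rfloor$ and $\Gamma=\mathbb Z_q^d$. Write $|y|$ for the number of nonzero coordinates of $y$, and put

$$g(y)=\prod_{i=1}^p(|y|-ip)^2.$$

For fixed $z$, the distance $|y-z|$ is an affine function of the $dq$ indicators $\mathbf 1[y_i=a]$. So $g(y-z)$ is a polynomial of degree $2p$ in these indicators, and the rank is at most $(dq+1)^{2p}$.

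In a clique, no distance between distinct members is divisible by $p$. On a clique, the matrix $1-|y-z|^{p-1}$ is therefore the identity modulo $p$. Its rank over $\mathbb F_p$ is at most $(dq+1)^{p-1}$, which bounds the size of the clique.

Both bounds are $O(N^{2/p})$, and hence at most $N^\beta$ for large $N$. ∎

### 8.1 Proof of Theorem 6(a)

Apply Lemma 13 with $N=n$ and $\beta=\gamma/6$. Let $E\subseteq\Gamma$ have size $k_0=\lfloor k/(5\rho)\rfloor$. For large $n$ we have $k_0\ge k/(10\rho)$. With $e,f\in E$ and $x,y,z\in\Gamma$, use the five layers

$$e\ \to\ (e,y)\ \to\ (e,x,f)\ \to\ (f,z)\ \to\ f,$$

which emit $e,y,x,z,f$ respectively. Draw $e$ and $y$ uniformly. Draw $(x,f)$ with probability proportional to $g(y-x-f)$. Draw $z$ with probability proportional to $g(z-x-e)$. The normalizing constants do not depend on the state, so

$$P(e,y,x,z,f)\ \propto\ g(y-x-f)\,g(z-x-e). \tag{8.1}$$

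The second transition matrix is block diagonal in $e$, and the third is block diagonal in $f$. Their blocks have rank at most $\rho$. The other matrices have rank at most $k_0$. So the model has rank at most $5k_0\rho\le k$.

Suppose an $m$-state HMM generates $P$. Conditioning on its third state writes (8.1) as a sum of $m$ nonnegative terms $a_h(e,y)\,O_{xh}\,b_h(z,f)$. Each triple $(e,x,f)$ defines a word $(e,\,x+f,\,x,\,x+e,\,f)$ of positive probability. Assign the triple to a state whose term is positive on this word.

Suppose $(e,x,f)$ and $(e',x',f')$ are assigned to the same state. We may then replace the prefix, the middle symbol or the suffix of the first word by that of the second, and the probability stays positive. By (8.1):

- Replacing the prefix gives $g(e-e')>0$.
- Replacing the middle symbol gives $g(x-x')>0$.
- Replacing the suffix gives $g(f-f')>0$.

So the triples assigned to one state lie in a product of three cliques. For large $n$,

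$$m\ \ge\ \frac{k_0^2\,|\Gamma|}{\rho^3}\ \ge\ \frac{nk^2}{200\rho^5}\ \ge\ n^{1-\gamma}k^2.\qquad∎$$

### 8.2 Proof of Theorem 6(b)

Apply Lemma 13 with a small $\beta$. Let $\Lambda=|\Gamma|$ and $J=\lceil\log\Lambda\rceil$. Label the elements of $\Gamma$ by the integers $0,\dots,\Lambda-1$. Arguments of $g$ are computed in $\Gamma$, and all other arithmetic is on the labels. Put $\theta(y)=(y,y^2,y^3,y^4)$, and

$$E=\prod_{d=1}^4\{0,\dots,\Lambda^d-1\},\qquad A=\prod_{d=1}^4\{0,\dots,(2J+1)\Lambda^d-1\}.$$

Encode the points of $A$ as binary strings of a common length $O(\log\Lambda)$. One cycle of the process runs as follows.

1. Draw $a_0$ uniformly from $E$ and emit it, one bit per step.
2. Draw $y_1$ uniformly, and draw $y_{i+1}$ with probability proportional to $g(y_{i+1}-y_i)$. For $i=1,\dots,2J$, move to $a_i=a_{i-1}+\theta(y_i)$ and emit bit number $i \bmod J$ of $y_i$.
3. Emit $a_{2J}$, one bit per step.

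In the first stage, the state is the prefix emitted so far. In the third, it is the suffix still to be emitted. These layers have at most $|A|$ states. In the second stage the state is $(a_i,y_i)$, and for each value of $a_i$ the outgoing columns span at most $\rho$ dimensions. The total rank is therefore $O(\rho|A|\log\Lambda)$, which is at most $\Lambda^{10+2\beta}$ for large $\Lambda$.

Each pair $(e,y)\in E\times\Gamma$ defines a word of positive probability, produced by $a_0=e$ and $y_1=\dots=y_{2J}=y$. Cut the words after step $J$ of the second stage. An $m$-state HMM writes the law of a cycle as a sum of $m$ nonnegative products across this cut. Assign each pair to a product that is positive on its word.

Suppose $(e,y)$ and $(e',z)$ are assigned to the same product. Exchanging the second halves of their words gives two words of positive probability. Let $(y_i)$ and $(y'_i)$ be sequences of directions that produce them. Then

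$$\sum_i\theta(y_i)=e'+2J\theta(z)-e,\qquad\sum_i\theta(y_i')=e+2J\theta(y)-e'. \tag{8.2}$$

Adding these equations shows that every polynomial $\varphi$ of degree at most 4 satisfies

$$\sum_i\varphi(y_i)+\sum_i\varphi(y'_i)=2J\,(\varphi(y)+\varphi(z)).$$

Take $\varphi(w)=(w-y)^2(w-z)^2$. It follows that every $y_i$ equals $y$ or $z$.

If $y=z$, then (8.2) gives $e=e'$. If $y\ne z$, then $(y_i)$ is not constant, because its first $J$ emitted bits spell $y$ and its last $J$ spell $z$. So it switches between $y$ and $z$ at some step, and $g(y-z)>0$.

The pairs assigned to one product thus have distinct directions, and these form a clique. Hence $m\ge\Lambda^{11}/\rho\ge\Lambda^{11-2\beta}$. Given a large $k$, take $N=\lfloor k^{1/(10+2\beta)}\rfloor$, with $\beta$ small in terms of $\gamma$. ∎

## 9 Appendix III: Lower Bounds for Approximate Realization

### 9.1 Supporting Lemmas

To *blur* a digit in $\mathbb Z_4$ is to add to it a uniform element of $\{0,1\}$. The matrix of this operation has eigenvalues $(1+\mathrm i^a)/2$ for $a=0,1,2,3$, so it has rank 3. It is the classical example of a matrix with rank 3 and nonnegative rank 4 [12]. Its support is a bipartite cycle of length 8.

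**Lemma 14.** *Let $U,V\in\mathbb Z_4$ be random variables with $V-U\in\{0,1\}$. For $0<\eta\le1/2$,*

$$H(U,V)\le1+2\eta+600\log(6/\eta)\,I(U;V).$$

*Proof.* Let $p_1\ge\dots\ge p_8$ be the probabilities of the eight edges. Let $\zeta$ be the mass that the product of the marginals puts on non-edges. By data processing, $I(U;V)\ge-\log(1-\zeta)\ge\zeta$.

Among the three heaviest edges, two share no vertex. Call them $(u,v)$ and $(u',v')$. The graph has no 4-cycle, so one of $(u,v')$ and $(u',v)$ is a non-edge. Hence $\zeta\ge p_2p_3$.

If $p_2\le1/100$, then $p_1\ge0.93$ and $H(U,V)<1$. Otherwise $p_3+\dots+p_8\le600\zeta$. In this case, compare with the distribution that gives $(1-\eta)/2$ to each of the two heaviest edges and $\eta/6$ to each of the others. This gives

$$H(U,V)\le1-\log(1-\eta)+600\zeta\log(6/\eta).$$

Finally, $-\log(1-\eta)\le2\eta$. ∎

**Lemma 15.** *Let $U$ be uniform on $\mathbb Z_4^L$, and let $V$ be obtained by blurring each digit of $U$ independently. Let $Z$ be an independent uniform string of $z\ge0$ bits. Let $P$ consist of independent cycles of length $\tau$, each of which spells out $(U,Z)$ in its first half and $(Z,V)$ in its second half. Then every $m$-state HMM $Q$ satisfies, for $0<\eta\le1/2$,*

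$$D(P\|Q)\ \ge\ \frac{2L+z-2\eta L-\log m}{601\,\tau\log(6/\eta)}.$$

*Proof.* Condition on any history of complete cycles. Let $\delta$ be the divergence of the law of the next cycle under $P$ from its law under $Q$. We may assume that $\delta$ is finite.

Let $W$ be the state of $Q$ at the start of the second half. Under $Q$, the two halves are independent given $W$. Attach $W$ to a cycle drawn from $P$, using its conditional law under $Q$ given the cycle. This leaves the divergence equal to $\delta$. Conditional mutual information is the least divergence from a conditionally independent law, so

$$\delta\ \ge\ I\big((U,Z);(Z,V)\mid W\big)=H(Z\mid W)+I(U;V\mid Z,W).$$

By the chain rule, $\sum_iI(U_i;V_i\mid Z,W,U_{<i},V_{<i})\le I(U;V\mid Z,W)\le\delta$. Applying Lemma 14 to each digit under this conditioning gives

$$H(U,V\mid Z,W)\le L+2\eta L+600\,\delta\log(6/\eta).$$

On the other hand,

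$$3L+z=H(U,V,Z)\le\log m+H(Z\mid W)+H(U,V\mid Z,W).$$

Since $H(Z\mid W)\le\delta$, we obtain $601\,\delta\log(6/\eta)\ge2L+z-2\eta L-\log m$. This holds after every history. The chain rule over cycles completes the proof. ∎

### 9.2 Proof of Theorem 7

Put

$$b=\Big\lfloor\min\Big(\log n,\frac{\log k}{100}\Big)\Big\rfloor,\qquad L=\Big\lfloor\frac12\log\frac{k}{100\log k}\Big\rfloor,\qquad J=\Big\lfloor\sqrt{\frac{L}{6b}}\Big\rfloor.$$

For large $k$ we have $b=\Theta(\log n)$, $J\ge2$ and $6J^2b\le L\le24J^2b$. Divide the $L$ digits into $2J-1$ groups of at least $3bJ$ digits each. Each symbol carries up to $b$ bits. Let $Z=(Z_1,\dots,Z_J)$ consist of $J$ uniform symbols of $b$ bits. A cycle has four stages.

1. Generate and emit $U$ in $\lceil2L/b\rceil$ steps, storing it in a register.
2. For $i=1,\dots,J$, emit $Z_i$ from the state $(\text{register},Z_1,\dots,Z_i)$.
3. For $i=1,\dots,J$, emit $Z_i$ from the state $(\text{register},Z_i,\dots,Z_J)$.
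4. Emit the register in $\lceil2L/b\rceil$ steps.

There are $2J-1$ transitions between the layers of stages 2 and 3. Each of them also blurs one group of digits in the register, so that every digit is blurred exactly once. The process is then that of Lemma 15, with $z=bJ$ and $\tau=2\lceil2L/b\rceil+2J\le100J^2$.

**Rank.** Each blurring transition is the tensor product of an operation on the register and an operation on the stored part of $Z$. Its rank is at most

$$4^L(3/4)^{3bJ}\,2^{bJ}\le4^L.$$

Every other transition starts or ends in a layer with at most $4^L$ states. So the total rank is at most $100J^2\,4^L\le k$.

**Divergence.** Take $\eta=1/(192J)$, so that $2\eta L\le bJ/4$. If $m\le4^L2^{bJ/2}$, then Lemma 15 gives

$$D(P\|Q)\ \ge\ \frac{bJ/4}{601\cdot100J^2\log(1152J)}=\Omega\Big(\frac b{J\log J}\Big).$$

Since $J=\Theta(\sqrt{\log k/\log n})$, this gives (4.1).

Finally, $4^L\ge k/(400\log k)$ and $bJ=\Theta(\sqrt{\log n\log k})$. So $4^L2^{bJ/2}\ge k\cdot2^{c\sqrt{\log n\log k}}$ for a small $c$ and all large $k$. ∎

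### 9.3 Proof of Corollary 8

Let $P$ be the process of Lemma 15 with $z=0$, emitted one bit at a time, so that $\tau=4L$. At any cut inside a cycle, the matrix of joint probabilities of prefix and suffix is a tensor product of $L$ factors, one for each pair $(U_i,V_i)$. A factor has rank 3 if the cut separates $U_i$ from $V_i$. It has rank at most 2 if the cut splits a digit, and rank 1 otherwise. Summing over the $4L$ positions in the cycle shows that $P$ is a PSR of dimension at most $k=4L\cdot3^L$.

Apply Lemma 15 with $\eta=1/100$. It gives an absolute constant $\epsilon_0>0$ such that every HMM $Q$ with $D(P\|Q)\le2\epsilon_0$ has at least $2^{1.95L}$ states.

Now let $P'$ be an RR-HMM of rank at most $k'$, where $k'\ge2$, with $D(P\|P')\le\epsilon_0$. By Theorem 5(b), $P'$ has an $\epsilon_0$-cover $Q$ with $O(k'\log^2(2k'))$ states. The cover holds on every sequence, so

$$D(P\|Q)\le D(P\|P')+\epsilon_0\le2\epsilon_0.$$

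Hence $k'\ge2^{1.94L}$ for large $L$. Since $1.2\log3<1.91$, this is at least $k^{1.2}$. ∎
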